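\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Constant in Sub-Gaussian Relative Deviation Bounds\\
for Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the optimal leading constant in relative deviation bounds for sub-gaussian empirical covariance matrices. If the whitened data have variance proxy $K^2$, then at any fixed confidence level all ratios of empirical to population eigenvalues lie between $(1-\epsilon)_+^2$ and $(1+\epsilon)^2$, where $\epsilon=K(\sqrt d+O(\log(eK)))/\sqrt n$. A randomly erased Gaussian vector shows that the term $K\sqrt{d/n}$ cannot be reduced on either side. Both facts are cases of a dimension-free result. For every symmetric matrix $W$, we locate the worst-case sample sizes at which the whitened scatter matrix stops being below $W$ and starts being above $W$, up to an error of $O(K\log(eK))$ in $\sqrt n$.
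\end{abstract}

\section{Introduction}

The small eigenvalues of a covariance matrix often matter as much as the large ones, and then errors should be measured in relative terms. Let $\bx_1,\ldots,\bx_n\in\R^d$ be i.i.d.\ with covariance $\Sigma$, and let $\hS:=\frac1n\sum_k\bx_k\bx_k^\top$. \citet{BS} bounded $|\lambda_i(\hS)/\lambda_i(\Sigma)-1|$ for all $i$, with no condition on spectral gaps. For $d\le n$, and omitting confidence terms, their bound is $2\sqrt{d/n}+d/n$ for Gaussian data. For sub-gaussian data with parameter $K$ it is $CK^2\sqrt{d/n}$, with $C$ unspecified. We ask how far the second bound can be improved. When $K^2$ is the variance proxy of $\Sigma^{-1/2}\bx_k$, the answer at any fixed confidence level is
\begin{align}\label{eq:intro}
(1-\epsilon)_+^2\le\frac{\lambda_i(\hS)}{\lambda_i(\Sigma)}\le(1+\epsilon)^2,
\qquad \epsilon=K\sqrt{\frac dn}+O\left(\frac{K\log(eK)}{\sqrt n}\right).
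\end{align}
The matching example is a Gaussian vector that is multiplied by $K$ with probability $K^{-2}$ and set to zero otherwise. We prove that this one distribution is, up to lower-order terms, the worst case for \emph{every} semidefinite inequality between $\hS$ and a fixed matrix, for every $\Sigma$ and in every dimension. For such inequalities, $n$ sub-gaussian samples are therefore worth $n/K^2$ Gaussian ones in the worst case.

Earlier non-asymptotic bounds for general sub-gaussian vectors lose a factor in the leading term. Those of \citet{V}, \citet{KL} and \citet{Zh} have the right order in $n$ and in the (effective) dimension for fixed $K$. \citet{JLPY} bounded the deviation of the singular values by $CK\sqrt{\log(eK)}(\sqrt d+t)$ and showed that the logarithm is necessary. Their example concerns a single direction, and our result shows that the logarithm need not multiply $\sqrt d$. A recent preprint \citep{Pre} also improves tail bounds for extreme singular values, for isotropic rows and $n\ge d$. Only part of its introduction was available to us, so we make no comparison with its constants.

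Exact constants are known under stronger assumptions. For Gaussian data, they go back to Gordon's theorem \citep[see][]{DS}, and \citet{Han} found the first-order value of $\|\hS-\Sigma\|$ for general $\Sigma$. \citet{BCSH} give two-sided bounds on the spectral edges of very general models, with errors involving the logarithm of the dimension. The closest work in method is that of \citet{CT}. They obtain the edges $(1\pm\sqrt{d/n})^2$ in the proportional limit, assuming that the squared norm of a projection of the whitened data rarely exceeds $1+o(1)$ times its rank. Sub-gaussian vectors can violate this by a factor of $K^2$.

Our proofs use the barrier method of \citet{BSS}, which \citet{SV} adapted to random samples. We optimize the position of the barrier at every step, so that the potential predicts how many more samples remain before the inequality of interest changes. A new sample lowers this prediction by about one at most, or about one at least, depending on the inequality. The same potential also proves the lower bound. Optimized barriers appear in \citet{ALO}, and the derandomization of free probability bounds by \citet{WLZ} is related in spirit.

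\subsection{Reduction to Matrix Inequalities}

\begin{definition}
A random vector $\bz\in\R^d$ is \emph{isotropic} if $\E[\bz\bz^\top]=I$, and \emph{$K$-sub-gaussian} if $\E e^{\langle\bz,\bv\rangle}\le e^{K^2\norm{\bv}^2/2}$ for all $\bv\in\R^d$.
\end{definition}

Together these conditions force $\E\bz=0$ and $K\ge1$. For mean-zero vectors, the least admissible $K$ is within an absolute factor of the $\psi_2$ norm used by Barzilai and Shamir \citep[Lemma 5.5]{V}.

\begin{assumption}\label{ass}
The rows $\bz_1,\ldots,\bz_n$ of $Z\in\R^{n\times d}$ are independent, isotropic and $K$-sub-gaussian. Moreover $\Sigma\succ0$, $\bx_k=\Sigma^{1/2}\bz_k$, and $\hS=\frac1n\Sigma^{1/2}Z^\top Z\Sigma^{1/2}$.
\end{assumption}

The events $\lambda_1(\hS)\le x$, $\lambda_d(\hS)\ge x$ and $\pm(\hS-\Sigma)\preceq xI$ all have the form
\[
Z^\top Z\preceq W\qquad\text{or}\qquad Z^\top Z\succeq W,
\]
with $W=nx\Sigma^{-1}$ or $W=n(I\pm x\Sigma^{-1})$. The reduction of \citet{BS} corresponds to scalar $W$, since $Z^\top Z\preceq nxI$ gives $\lambda_i(\hS)\le x\lambda_i(\Sigma)$ for all $i$, and likewise from below. We treat an arbitrary symmetric $W$.

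\subsection{Setting and Preliminaries}

Our lower bounds use the following distribution.

\begin{definition}
The \emph{erased Gaussian} vector is $\bz=K\beta\bg$, where $\bg\sim\mathcal N(0,I)$ and $\beta\sim\mathrm{Bernoulli}(K^{-2})$ are independent.
\end{definition}

This vector is isotropic. It is $K$-sub-gaussian because, given $\beta$, it is a centered Gaussian with covariance at most $K^2I$. Among $n$ independent copies, the number $M$ of nonzero ones satisfies
\begin{align}\label{eq:M}
\E\big(\sqrt M-\sqrt n/K\big)^2\le \mathrm{Var}(M)/\E M\le1.
\end{align}

Our upper bounds use sub-gaussianity only through the next inequality.

\begin{lemma}[\citealp{HKZ}]\label{lem:hkz}
If $\bz$ is $K$-sub-gaussian, $A\succeq0$ and $s\ge0$, then with probability at least $1-e^{-s}$,
\[
\bz^\top A\bz\le K^2\left(\tr A+2\norm{A}_F\sqrt s+2\norm{A}s\right).
\]
\end{lemma}

Eigenvalues are listed in decreasing order, $\norm{A}$ and $\norm{A}_F$ are the operator and Frobenius norms, and $x_+:=\max(x,0)$. The letters $C,c$ denote positive absolute constants, and $L:=\log(eK)$.

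\section{Main Results}

For a symmetric $W\in\R^{d\times d}$ and $y>0$ outside its spectrum, let
\[
h_W(y):=y\left(1+K^2\tr(yI-W)^{-1}\right).
\]
We associate two sample sizes with $W$:
\begin{align*}
N_+(W):=\sup_{0<y<\lambda_d(W)}h_W(y)\quad\text{if }\lambda_d(W)>0,\qquad\quad
N_-(W):=\inf_{y>\lambda_1(W)}h_W(y)\quad\text{if }\lambda_1(W)>0.
\end{align*}
Each is defined to be $0$ when its condition fails. Both are nonnegative and nondecreasing in the semidefinite order. For $K=1$ and $W\succ0$, they express the classical equation for the edges of the Marchenko--Pastur law \citep{SC}, solved for the sample size. For example, if $x>0$ then
\begin{align}\label{eq:scalar}
\sqrt{N_+(xI_d)}=\big(\sqrt x-K\sqrt d\big)_+,\qquad \sqrt{N_-(xI_d)}=\sqrt x+K\sqrt d.
\end{align}

The first theorem says that $Z^\top Z$ stays below $W$ for about $N_+(W)$ samples at least, and rises above $W$ after about $N_-(W)$ samples at most.

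\begin{theorem}[All Sub-Gaussian Distributions]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $Z$ satisfy Assumption~\ref{ass}, let $W$ be symmetric, let $t\ge0$, and put $\Delta:=C_0K(L+t\sqrt L)$.
\begin{enumerate}
\item If $\sqrt n\le\sqrt{N_+(W)}-\Delta$, then $\P(Z^\top Z\preceq W)\ge1-e^{-t^2}$.
\item If $\sqrt n\ge\sqrt{N_-(W)}+\Delta$, then $\P(Z^\top Z\succeq W)\ge1-e^{-t^2}$.
\end{enumerate}
\end{theorem}

The second theorem says that both thresholds are attained, for every $W$.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There is an absolute constant $C_1\ge2$ with the following property. Let the rows of $Z$ be independent erased Gaussian vectors, let $W$ be symmetric, and let $t\ge1$.
\begin{enumerate}
\item If $\sqrt n\ge\sqrt{N_+(W)}+C_1Kt$, then $\P(Z^\top Z\preceq W)\le t^{-2}$.
\item If $\sqrt n\le\sqrt{N_-(W)}-C_1Kt$, then $\P(Z^\top Z\succeq W)\le t^{-2}$.
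\end{enumerate}
\end{theorem}

Both proofs are in Appendix~\ref{app}. The gap between the two theorems does not depend on $n$, $d$ or $W$. The order $K\sqrt L$ of the coefficient of $t$ in $\Delta$ is necessary by \citet[Proposition 4.5]{JLPY}. We do not claim that the remaining term $KL$ is optimal.

To see the comparison with Gaussian data, write $N^{(K)}_\pm$ to display the dependence on $K$. A change of variables gives
\begin{align}\label{eq:scaling}
N_\pm^{(K)}(W)=K^2N_\pm^{(1)}(W/K^2).
\end{align}
Let $\Gamma$ be an $m\times d$ standard Gaussian matrix, and suppose that $K^2\Gamma^\top\Gamma\preceq W$ with probability at least $\frac12$. Theorem~\ref{thm:lower}, applied to $\Gamma$ with $t=2$, gives $N_+^{(K)}(W)^{1/2}\ge K\sqrt m-2C_1K$. By Theorem~\ref{thm:upper}, every $Z$ in Assumption~\ref{ass} with $\sqrt n\le K\sqrt m-2C_1K-\Delta$ then satisfies $Z^\top Z\preceq W$ with probability at least $1-e^{-t^2}$. The same reasoning applies to $\succeq$ when $\sqrt n\ge K\sqrt m+2C_1K+\Delta$.

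In the applications below we write
\[
\epsilon(r):=\frac{K\sqrt r+\Delta}{\sqrt n}.
\]

\subsection{Low-Dimensional Case $(d\le n)$}

We begin with \eqref{eq:intro}. The statement is of most interest for $d\le n$, but it holds for all $d$.

\begin{theorem}[All Eigenvalues at Once]\label{thm:low}
\leavevmode
\begin{enumerate}
\item Under Assumption~\ref{ass}, with probability at least $1-2e^{-t^2}$, every $i\le d$ satisfies
\[
(1-\epsilon(d))_+^2\le\frac{\lambda_i(\hS)}{\lambda_i(\Sigma)}\le(1+\epsilon(d))^2.
\]
\item Let the rows be erased Gaussian, $\Sigma=I$, $t\ge1$ and $\sqrt n\ge C_1Kt$. Then each of the following holds with probability at least $1-t^{-2}$:
\[
\sqrt{\lambda_1(\hS)}\ge1+K\sqrt{\frac dn}-\frac{C_1Kt}{\sqrt n},\qquad
\sqrt{\lambda_d(\hS)}\le\left(1-K\sqrt{\frac dn}\right)_++\frac{C_1Kt}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $W=xI$ and use \eqref{eq:scalar}. For the first part, apply Theorem~\ref{thm:upper} with $\sqrt x=\sqrt n\pm(K\sqrt d+\Delta)$. The lower bound is trivial if the smaller value is not positive. For the second part, apply Theorem~\ref{thm:lower} with $\sqrt x=\sqrt n+K\sqrt d-C_1Kt$ and with $\sqrt x=(\sqrt n-K\sqrt d)_++C_1Kt$.
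\end{proof}

Thus the Gaussian bound $2\epsilon+\epsilon^2$ of \citet{BS} extends to all sub-gaussian data, with $\epsilon=\epsilon(d)$. Fix a confidence level and a target relative error $\alpha\in(0,1)$. As $d/L^2\to\infty$, the number of samples that $\hS$ needs in the worst case is
\[
(1+o(1))\,\frac{K^2d}{(\sqrt{1+\alpha}-1)^2},
\]
in place of their $O(K^4d)$.

\subsection{High-Dimensional Case ($d$ Arbitrary)}

Non-scalar choices of $W$ remove the dependence on $d$. Let $r_i:=\sum_{j\ge i}\lambda_j(\Sigma)/\lambda_i(\Sigma)$, which is at most $d-i+1$. To reach interior eigenvalues we restrict to spectral subspaces of $\Sigma$, as in \citet{GT}.

\begin{theorem}[Dimension-Free Bounds]\label{thm:high}
Under Assumption~\ref{ass}, each of the following holds with probability at least $1-2e^{-t^2}$.
\begin{enumerate}
\item $\|\hS-\Sigma\|\le\norm{\Sigma}\left(2\epsilon(r_1)+\epsilon(r_1)^2\right)$.
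\item For any one fixed $i\le d$, \ $(1-\epsilon(i))_+^2\le\lambda_i(\hS)/\lambda_i(\Sigma)\le(1+\epsilon(r_i))^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $\norm\Sigma=1$ and let $\kappa:=K\sqrt{\tr\Sigma}$. Put $a:=\sqrt n+\Delta$, $y:=a(a+\kappa)$, $s:=\kappa(a+\kappa)$ and $W:=yI+s\Sigma^{-1}$. Then $N_+(W)\ge y(1-\kappa^2/s)=a^2$. Since $y\ge n$, with probability at least $1-e^{-t^2}$,
\begin{align}\label{eq:onesided}
n(\hS-\Sigma)\preceq(y-n)\Sigma+sI\preceq\left((a+\kappa)^2-n\right)I.
\end{align}
For the other direction we may assume $\epsilon(r_1)<1$, since $\hS\succeq0$. Now put $a:=\sqrt n-\Delta>\kappa$, $y:=a(a-\kappa)$, $s:=\kappa(a-\kappa)$ and $W:=yI-s\Sigma^{-1}$. Then $N_-(W)\le y(1+\kappa^2/s)=a^2$. Since $y\le n$, with the same probability $n(\hS-\Sigma)\succeq((a-\kappa)^2-n)I$. This proves the first part.

For the second part, take $\Sigma$ diagonal with decreasing entries. By interlacing, $\lambda_i(\hS)$ is at most the largest eigenvalue of the block of $\hS$ indexed by $\{i,\ldots,d\}$. It is also at least the smallest eigenvalue of the block indexed by $\{1,\ldots,i\}$. Both blocks satisfy Assumption~\ref{ass}. Apply \eqref{eq:onesided} to the former and the lower bound of Theorem~\ref{thm:low} to the latter. Each fails with probability at most $e^{-t^2}$.
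\end{proof}

The leading constant in the first part is optimal by Theorem~\ref{thm:low}. The constants in the second part are also attained inside the spectrum.

\begin{theorem}[Sharpness at a Given Index]\label{thm:index}
Let $K,t\ge1$, $\sqrt n\ge C_1Kt$ and $i\le d$. For each statement below there are i.i.d.\ data satisfying Assumption~\ref{ass} for which it holds with probability at least $1-2t^{-2}$.
\begin{enumerate}
\item $\sqrt{\lambda_i(\hS)/\lambda_i(\Sigma)}\le(1-K\sqrt{i/n})_++2C_1Kt/\sqrt n$.
\item $\sqrt{\lambda_i(\hS)/\lambda_i(\Sigma)}\ge1+K\sqrt{r_i/n}-C_1Kt/\sqrt n$ with $r_i=d-i+1$, provided that either $i=1$, or $K^2\ge2$ and $i\le n/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, use erased Gaussian rows and $\Sigma=\diag(I_i,\gamma I_{d-i})$. As $\gamma\to0$, $\lambda_i(\hS)$ converges to the smallest eigenvalue of the leading $i\times i$ block. Apply Theorem~\ref{thm:low} to this block and take $\gamma$ small.

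For the second part, the case $i=1$ is Theorem~\ref{thm:low}. Otherwise let $\Sigma=\diag(\gamma I_{i-1},I_{d-i+1})$ with $\gamma\ge1$, and
\[
\bz=\left((1-K^{-2})^{-1/2}(1-\beta)\bg',\ K\beta\bg\right).
\]
Here $\bg'\in\R^{i-1}$ and $\bg\in\R^{d-i+1}$ are standard Gaussian, $\beta\sim\mathrm{Bernoulli}(K^{-2})$, and all three are independent. This vector is isotropic, and it is $K$-sub-gaussian because $(1-K^{-2})^{-1}\le K^2$. The matrix $\hS$ is block diagonal. By Chebyshev's inequality, at least $n/4$ rows have $\beta=0$, except with probability at most $4/n\le\frac12t^{-2}$. On this event the first block is almost surely invertible. So for large $\gamma$, with probability at least $1-t^{-2}$, $\lambda_i(\hS)$ is the largest eigenvalue of the second block. Apply Theorem~\ref{thm:low} to that block.
\end{proof}

\subsection{Nearly Singular Matrices $(n\approx K^2d)$}

For i.i.d.\ entries, \citet{BS} bound $\lambda_d(\hS)$ from below all the way down to $n=d$. For general sub-gaussian rows, the limit is $n\approx K^2d$. Theorem~\ref{thm:low} gives a positive lower bound as soon as $\sqrt n>K\sqrt d+\Delta$. If instead $\sqrt n\le K\sqrt d-Kt$, then by \eqref{eq:M} an erased Gaussian sample has fewer than $d$ nonzero rows with probability at least $1-t^{-2}$, and $\hS$ is singular.

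The same example has $\lambda_1(\hS)\approx K^2d/n$ when $\Sigma=I$ and $d\gg n\gg K^2$. Their high-dimensional theorems, which assume independent entries or a constant norm, give $d/n$. So for $K>1$ these extra assumptions cannot simply be dropped.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first study the effect of one sample. Fix a sign and a matrix $W$ with $N:=N_\pm(W)>0$. For the sign $+$, the function $h_W$ tends to $0$ and $-\infty$ at the ends of its interval. For the sign $-$, it tends to $+\infty$ at both ends. In either case $N=h_W(y)$ at a critical point $y$. Put
\[
G:=\pm(W-yI)^{-1}\succ0,\qquad w:=1\mp K^2\tr G,\qquad \eta:=K/\sqrt N.
\]
The equations $h_W(y)=N$ and $h_W'(y)=0$ give
\begin{align}\label{eq:crit}
N=yw,\qquad w=K^2y\norm{G}_F^2,\qquad\text{and hence}\qquad K^2\norm{G}_F=\eta w.
\end{align}
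For an isotropic $K$-sub-gaussian vector $\bz$, define $W':=W-\bz\bz^\top$ and
\[
Y:=N-N_\pm(W')\in[0,N],\qquad
\zeta:=\frac{\bz^\top G^2\bz}{\norm{G}_F^2},\qquad
\xi:=\frac{\bz^\top G\bz-K^2\tr G}{K^2\norm{G}_F}.
\]
Call a random variable $V\ge0$ \emph{light} if $\P(V>2+6s)\le2e^{-s}$ for all $s\ge0$. Isotropy gives $\E\zeta=1$, and Lemma~\ref{lem:hkz} shows that $\zeta/K^2$ and $\xi_+$ are light.

Let $\tilde y>0$, and suppose that $H:=\pm(W-\tilde yI)^{-1}\succ0$. Then $\pm(W'-\tilde yI)\succ0$ if and only if $1\mp\bz^\top H\bz>0$. In that case the Sherman--Morrison formula gives
\begin{align}\label{eq:SM}
h_{W'}(\tilde y)=h_W(\tilde y)-D(\tilde y),\qquad
D(\tilde y):=\frac{K^2\tilde y\,\bz^\top H^2\bz}{1\mp\bz^\top H\bz}.
\end{align}
At $\tilde y=y$, \eqref{eq:crit} yields
\begin{align}\label{eq:step}
1\mp\bz^\top G\bz=w(1\mp\eta\xi),\qquad D(y)=\frac{\zeta}{1\mp\eta\xi}.
\end{align}

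\begin{proposition}\label{prop:plus}
For the sign $+$, the variable $Y/K^2$ is light. Moreover, there is $b=CKL$ such that $\E Y\le1+b/\sqrt N$ whenever $\sqrt N\ge b$.
\end{proposition}

\begin{proof}
Fix $s\ge0$, and let $\delta:=K^2(2+6s)/w$ and $H:=(W-(y-\delta)I)^{-1}$. Then $\norm H\le1/\delta$ and
\[
\tr G-\tr H=\delta\tr(GH)\ge\delta\norm H_F^2.
\]
Apply Lemma~\ref{lem:hkz} to $H$ and to $H^2$. With probability at least $1-2e^{-s}$,
\begin{align*}
\bz^\top H\bz&\le K^2\left(\tr G-\delta\norm H_F^2+2\norm H_F\sqrt s+\frac{2s}\delta\right)
\le1-w+\frac{3K^2s}{\delta}=1-\frac{K^2(2+3s)}\delta,\\
\bz^\top H^2\bz&\le K^2(2+3s)\norm H_F^2.
\end{align*}
On this event $W'-(y-\delta)I\succ0$, and the trace of its inverse is
\[
\tr H+\frac{\bz^\top H^2\bz}{1-\bz^\top H\bz}\le\tr H+\delta\norm H_F^2\le\tr G.
\]
Hence $N_+(W')\ge(y-\delta)w=N-K^2(2+6s)$, an inequality that is trivial if $\delta\ge y$. So $Y/K^2$ is light.

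Next, we have $Y(1-\eta\xi)\le\zeta$. This follows from \eqref{eq:step} if $\eta\xi<1$, and is trivial otherwise. By Lemma~\ref{lem:light} below,
\[
\E Y\le1+\eta\,\E[Y\xi_+]\le1+\alpha(1+\E Y),\qquad\alpha:=C\eta L.
\]
If $\alpha\le\frac13$, this gives $\E Y\le1+3\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $W_k:=W-\sum_{j\le k}\bz_j\bz_j^\top$, $N_k:=N_\pm(W_k)$ and $Y_k:=N_{k-1}-N_k$. At step $k$ we use the notation above for the pair $(W_{k-1},\bz_k)$, and write $\E_k$ for expectation given $\bz_1,\ldots,\bz_{k-1}$.

\emph{Part 1.} Take $b$ from Proposition~\ref{prop:plus}. The function $\Psi(x):=(\sqrt x-b)_+^2$ is convex, with $\Psi'(x)=(1-b/\sqrt x)_+$. Therefore
\[
\Psi(N_{k-1})-\Psi(N_k)\le U_k:=\Psi'(N_{k-1})Y_k.
\]
By Proposition~\ref{prop:plus}, $U_k/K^2$ is conditionally light and $\E_kU_k\le1$. Lemmas~\ref{lem:light} and~\ref{lem:mart}(a) show that, with probability at least $1-e^{-t^2}$,
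\[
\Big(\sum_{k\le n}U_k\Big)^{1/2}\le\sqrt n+CKt\sqrt L<\sqrt{N_0}-b,
\]
where the last step holds for large $C_0$. Then $\Psi(N_n)>0$, so $N_n>0$ and $W_n\succ0$.

\emph{Part 2.} By Lemma~\ref{lem:light}, there is $T=CL$ such that $\E_k[\zeta\xi_+]\le T$ and $\E_k\zeta^2\le K^2T$. Let $\Psi(x):=(\sqrt x+2KT)^2$, which is concave. If $N_{k-1}>0$, then $\Psi'(N_{k-1})=1+2\eta T$. Also $Y_k\ge\zeta/(1+\eta\xi)$ by \eqref{eq:step}. This remains valid when $W_k\preceq0$, since then $N_k=0<h_{W_k}(y)$. Therefore
\[
\Psi(N_{k-1})-\Psi(N_k)\ge(1+2\eta T)Y_k\ge U_k:=\frac{(1+2\eta T)\zeta}{1+\eta T+\eta\xi_+}.
\]
Jensen's inequality, under the probability measure with density $\zeta$, gives $\E_kU_k\ge1$. Since $U_k\le2\zeta$, we also have $\E_kU_k^2\le4K^2T$. If $N_{k-1}=0$, set $U_k:=1$.

If $Z^\top Z\not\succeq W$, then $N_0,\ldots,N_n$ are all positive, so $(\sum_kU_k)^{1/2}<\sqrt{N_0}+2KT$. For large $C_0$, Lemma~\ref{lem:mart}(b) bounds the probability of this by $e^{-t^2}$.
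\end{proof}

\subsection{Auxiliary Lemmas for Theorems~\ref{thm:upper} and~\ref{thm:lower}}

The first lemma uses the truncation idea of \citet[Lemma 2.1]{JLPY}.

\begin{lemma}\label{lem:light}
If $U/K^2$ and $V$ are light, then $\E[UV]\le CL(1+\E U)$. If also $\E U\le1$, then $\E e^{\mu U}\le e^{\mu+v\mu^2}$ for $0\le\mu\le1/v$, where $v=CK^2L$.
\end{lemma}

\begin{proof}
A light variable exceeds $24L$ with probability at most $2K^{-4}$. Splitting at this level and using Cauchy--Schwarz,
\[
\E[UV]\le24L\,\E U+\sqrt2K^{-2}\left(\E[U^2V^2]\right)^{1/2}\le24L\,\E U+C.
\]
For $V=U/K^2$, $\E U\le1$ and $\mu\le1/(24K^2L)$, the same splitting gives
\[
\E[U^2e^{\mu U}]\le24eK^2L+\sqrt2K^2\left(\E[V^4e^{V/12}]\right)^{1/2}\le CK^2L.
\]
Conclude with $e^x\le1+x+x^2e^x$ for $x\ge0$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $U_1,\ldots,U_n\ge0$ be adapted, let $\E_k$ denote expectation given the past before step $k$, and let $S:=\sum_kU_k$.
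\begin{enumerate}
\item[(a)] If $\E_ke^{\mu U_k}\le e^{\mu+v\mu^2}$ for $0\le\mu\le1/v$, then $\P(\sqrt S>\sqrt n+t\sqrt{2v})\le e^{-t^2}$.
\item[(b)] If $\E_kU_k\ge1$ and $\E_kU_k^2\le v$, then $\P(\sqrt S<\sqrt n-t\sqrt{2v})\le e^{-t^2}$.
\item[(c)] If $\E_kU_k\le1$ and $\E_kU_k^2\le v$, then $\P(\sqrt S>\sqrt n+t\sqrt v)\le t^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), Chernoff's bound with $\mu=\min(t/\sqrt{vn},1/v)$ gives $\P(S>n+2t\sqrt{vn}+2vt^2)\le e^{-t^2}$. For (b), we have $\E_ke^{-\mu U_k}\le e^{-\mu+v\mu^2/2}$ for all $\mu\ge0$, so $\P(S<n-t\sqrt{2vn})\le e^{-t^2}$. For (c), Chebyshev's inequality for the martingale $\sum_k(U_k-\E_kU_k)$ gives $\P(S>n+t\sqrt{vn})\le t^{-2}$. Each claim follows by taking square roots.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The preceding proof compared $N_\pm(W')$ with the value of $h_{W'}$ at the old optimizer $y$. We now show that, for Gaussian vectors, moving the optimizer gains very little. We keep the notation of Appendix~\ref{app:upper}.

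\begin{proposition}\label{prop:gauss}
There is an absolute constant $b_0\ge1$ with the following property. Let $K=1$, $\bz=\bg\sim\mathcal N(0,I)$ and $N=N_\pm(W)\ge1$. Then some random variable $Q\ge0$ with $\E Q^2\le b_0^2$ satisfies
\[
Y\ge\zeta-Q/\sqrt N\quad\text{for the sign }+,\qquad\quad Y\le\zeta+Q/\sqrt N\quad\text{for the sign }-.
\]
\end{proposition}

\begin{proof}
By rotation invariance, assume $W=\diag(\omega_1,\ldots,\omega_d)$. For $\tilde y$ in the interval defining $N_\pm(W)$, put
\[
\tilde p_j:=\frac{\tilde y}{|\omega_j-\tilde y|},\qquad B:=|h_W(\tilde y)-N|.
\]
Let $p_j$ be the value of $\tilde p_j$ at $\tilde y=y$. By \eqref{eq:crit} and \eqref{eq:SM},
\[
\sum_jp_j^2=N,\quad\sum_jp_j^2g_j^2=N\zeta,\quad y\mp\sum_jp_jg_j^2=N\mp\sqrt N\xi,\quad
D(\tilde y)=\frac{\sum_j\tilde p_j^2g_j^2}{\tilde y\mp\sum_j\tilde p_jg_j^2}.
\]
We will use the following identity. If $f>0$ and $1/f$ is affine, then
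\begin{align}\label{eq:breg}
f(\tilde u)-f(u)-f'(u)(\tilde u-u)=\frac{(f(\tilde u)-f(u))^2}{f(\tilde u)}.
\end{align}

\emph{The sign $+$.} We bound $h_{W'}(\tilde y)=N-B-D(\tilde y)$ for $0<\tilde y<\lambda_d(W')$. On this interval $D$ is nondecreasing by \eqref{eq:SM}, and $h_W$ is maximal at $y$. So it suffices to consider $\tilde y=y-\delta$ with $\delta\ge0$.

Here $h_W(\tilde y)=\tilde y-\sum_j\tilde p_j$, and $1/(1+\tilde p_j)$ is affine in $\tilde y$. Also $p_j-\tilde p_j=\frac\delta yp_j(1+\tilde p_j)$. Since $h_W'(y)=0$, \eqref{eq:breg} gives
\[
B=\sum_j\frac{(p_j-\tilde p_j)^2}{1+\tilde p_j}\ge\frac{N\delta^2}{y^2}.
\]
Define
\[
R:=1+\zeta+|\xi|+2\Big(N^{-3/2}\sum_jp_j^2(1+p_j)g_j^4\Big)^{1/2}.
\]
Each fixed moment of $R$ is bounded by an absolute constant. This follows from Minkowski's inequality, the bound $\sum_jp_j^2(1+p_j)\le2N^{3/2}$, and the fact that $\xi$ is a centered Gaussian quadratic form of variance $2$.

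By Cauchy--Schwarz, the numerator of $D(\tilde y)$ is at least
\[
N\zeta-2\sum_jp_j(p_j-\tilde p_j)g_j^2\ge N\zeta-RN^{3/4}\sqrt B.
\]
Its denominator is $\tilde y(1-\bg^\top H\bg)>0$. Since $\tilde y\le y$ and $H\succeq G-\delta G^2$, this is at most
\[
N-\sqrt N\xi+\frac\delta yN\zeta\le N+R\sqrt N(1+\sqrt B).
\]
Using $\zeta\le R$ and $N\ge1$, we obtain
\[
D(\tilde y)\ge\zeta-RN^{-1/4}\sqrt B-R^2N^{-1/2}(1+\sqrt B)\ge\zeta-B-2R^4/\sqrt N.
\]
Hence $Y\ge\min(N,\zeta-2R^4/\sqrt N)$. As $N\ge\zeta-\zeta^2/N$, we may take $Q=3R^4$.

\emph{The sign $-$.} Add an index $j=0$ by setting $\tilde p_0:=\tilde y$, $p_0:=y$ and $g_0:=1$. Then $h_W(\tilde y)=\sum_{j\ge0}\tilde p_j$, and each $1/\tilde p_j$ is affine in $1/\tilde y$. So $h_W$ is convex in $1/\tilde y$, and \eqref{eq:breg} gives
\[
B=\sum_{j\ge0}\frac{(\tilde p_j-p_j)^2}{\tilde p_j}.
\]
The set $J:=\{\tilde y>\lambda_1(W):B\le\sqrt N\}$ is a deterministic compact interval containing $y$, and $B=\sqrt N$ at both of its endpoints.

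On $J$ we have $\sum_{j\ge0}\tilde p_j\le2N$. For $j\ge1$ we also have $\tilde p_j\le2p_j+B\le3\sqrt N$. Thus $\sum_{j\ge1}(\tilde p_j-p_j)^2\le3N$, so $\sum_{j\ge1}\tilde p_j^2\le9N$ and $\sum_{j\ge1}\tilde p_j^3\le27N^{3/2}$. Each $\tilde p_j$ is monotone in $\tilde y$, so its maximum $\bar p_j$ over $J$ is attained at an endpoint. Consequently
\[
\sum_{j\ge0}\bar p_j\le4N,\qquad\sum_{j\ge1}\bar p_j^3\le54N^{3/2}.
\]
As before, each fixed moment of
\[
R:=1+\zeta+|\xi|+2\Big(N^{-3/2}\sum_{j\ge1}\bar p_j^3g_j^4\Big)^{1/2}+\Big(N^{-1}\sum_{j\ge0}\bar p_jg_j^4\Big)^{1/2}
\]
is bounded by an absolute constant. By Cauchy--Schwarz, every $\tilde y\in J$ satisfies
\[
\sum_{j\ge1}\tilde p_j^2g_j^2\le N\zeta+RN^{3/4}\sqrt B,\qquad
\sum_{j\ge0}\tilde p_jg_j^2\ge N-R\sqrt N(1+\sqrt B).
\]

Suppose first that $4R\le N^{1/8}$. Then $RN^{-1/2}(1+\sqrt B)\le\frac12$ and $\zeta+RN^{-1/4}\sqrt B\le2R$ on $J$. Therefore
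\[
D(\tilde y)\le\zeta+RN^{-1/4}\sqrt B+4R^2N^{-1/2}(1+\sqrt B)\le\zeta+\frac B2+\frac{17R^4}{\sqrt N},
\]
and so
\[
h_{W'}(\tilde y)\ge N+\frac B2-\zeta-\frac{17R^4}{\sqrt N}\qquad(\tilde y\in J).
\]
At both endpoints of $J$ the right side exceeds $N$, whereas $h_{W'}(y)\le N$. This rules out $W'\preceq0$, for which $h_{W'}$ would be increasing. Since $h_{W'}$ is convex in $1/\tilde y$, it also shows that $N_-(W')$ is attained in $J$. Hence $Y\le\zeta+17R^4/\sqrt N$.

If instead $4R>N^{1/8}$, then $Y\le N\le(4R)^{12}/\sqrt N$. In both cases $Q=(4R)^{12}$ works.
\end{proof}

We also need to know what happens once $N_+$ has become small.

\begin{lemma}\label{lem:exit}
Let $K=1$, $W\succeq0$ and $N_+(W)\le4b_0^2$. Then $\P(W-\bg\bg^\top\not\succeq0)\ge c_0$ for an absolute constant $c_0>0$.
\end{lemma}

\begin{proof}
If $W$ is singular, the event is almost sure. Otherwise it is the event $\bg^\top A\bg>1$, where $A:=W^{-1}$. For $y=1/(2\norm A_F)$ we have $\tr(W-yI)^{-1}\le\tr A+\norm A_F$. The inequality $h_W(y)\le4b_0^2$ then gives $1\le\tr A+x\norm A_F$, where $x:=8b_0^2+1$.

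It remains to bound $\P(\sum_ja_j(g_j^2-1)>x)$ from below when $a_1\ge a_2\ge\cdots\ge0$ and $\sum_ja_j^2=1$. If $a_1$ is below a small absolute constant, the Berry--Esseen theorem does this, since its error is at most $C\sum_ja_j^3\le Ca_1$. Otherwise $a_1(g_1^2-1)>x+2$ with probability at least $c$. Independently, by Chebyshev's inequality, the remaining sum is at least $-2$ with probability at least $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given the number $M$ of nonzero rows, $Z^\top Z/K^2$ is the scatter matrix of $M$ standard Gaussian vectors. By \eqref{eq:M}, we have $|\sqrt M-\sqrt n/K|\le2t$ except with probability $\frac14t^{-2}$. In view of \eqref{eq:scaling}, it suffices to prove the theorem for $K=1$ and apply it with $2t$ in place of $t$, enlarging $C_1$. So let $K=1$, and define $W_k,N_k,Y_k,\E_k$ as before.

\emph{Part 1.} Let $b:=\max(2b_0,c_0^{-1/2})$ and $P_k:=(\sqrt{N_k}+b)^2\,\mathbf 1\{W_k\succeq0\}$. Define
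\[
U_k:=\begin{cases}
\big(1+2b_0/\sqrt{N_{k-1}}\big)\big(\zeta-Q/\sqrt{N_{k-1}}\big)_+&\text{if }N_{k-1}>4b_0^2,\\
c_0^{-1}\,\mathbf 1\{W_k\not\succeq0\}&\text{if }N_{k-1}\le4b_0^2\text{ and }W_{k-1}\succeq0,\\
1&\text{if }W_{k-1}\not\succeq0.
\end{cases}
\]
Whenever $W_{k-1}\succeq0$, we have $P_{k-1}-P_k\ge U_k$. In the first case this follows from Proposition~\ref{prop:gauss} and the concavity of $(\sqrt x+b)^2$. In the second it follows from $b^2\ge1/c_0$.

In all cases $\E_kU_k\ge1$. For the first case, use $(1+2\alpha)(1-\alpha)\ge1$ with $\alpha=b_0/\sqrt{N_{k-1}}\le\frac12$. For the second, use Lemma~\ref{lem:exit}. Also $\E_kU_k^2\le C$, since $\E_k\zeta^2\le3$.

If $Z^\top Z\preceq W$, then $\sum_kU_k\le P_0=(\sqrt{N_0}+b)^2$. For large $C_1$, Lemma~\ref{lem:mart}(b) bounds the probability of this by $e^{-t^2}\le t^{-2}$.

\emph{Part 2.} Let $\Psi(x):=(\sqrt x-b_0)_+^2$ and $U_k:=\Psi'(N_{k-1})Y_k$, which vanishes unless $N_{k-1}>b_0^2$. Proposition~\ref{prop:gauss} gives $\E_kU_k\le1$ and $\E_kU_k^2\le8$. By convexity, $\Psi(N_n)\ge\Psi(N_0)-\sum_kU_k$. For large $C_1$, Lemma~\ref{lem:mart}(c) shows that the right side is positive with probability at least $1-t^{-2}$. On that event $N_n>0$, so $\lambda_1(W_n)>0$ and $Z^\top Z\not\succeq W$.
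\end{proof}

\end{document}
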